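\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\1}{\mathbf{1}}
\newcommand{\la}{\lambda}

\title{A short proof of the regularized diagonal scaling theorem\\ for arbitrary pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dopico, Quintana and Van Dooren proved that their regularized balancing problem for a complex pencil $\la B-A$, square or nonsquare, has a unique solution for every positive regularization parameter, and that the Sinkhorn--Knopp algorithm computes it. We give a short and self-contained proof. Existence follows from a classical barrier function. Convergence and uniqueness both follow from one identity, checked by expanding a square: when the iterates are divided entrywise by a solution, the sum of their entries decreases over two steps by a weighted sum of the squared errors in the scaled matrix. Up to a scalar multiple, the squared diagonal scalings are the limit of the geometric means of consecutive iterates and, if the pencil is nonzero, also of the even and of the odd iterates. The same identity, with a second barrier function, proves the theorem of those authors on scaling a nonnegative matrix with positive diagonal and symmetric zero pattern to any positive common vector of row and column sums.
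\end{abstract}

\section{Introduction}

A diagonal scaling of a square nonnegative matrix $K$ is a product $S=D_\ell KD_r$, where $D_\ell$ and $D_r$ are diagonal with positive diagonal entries. Given a positive vector $v$, one looks for a scaling such that
\begin{equation}\label{eq:sums}
S\1=v\quad\text{and}\quad S^T\1=v,
\end{equation}
where $\1$ is the vector of all ones. For $v=\1$ this means that $S$ is doubly stochastic, and normalizing the columns and the rows in turn is the Sinkhorn--Knopp algorithm \cite{SiK}. If $K$ has zero entries, the problem may have no solution.

Such scalings are used to balance a pencil $\la B-A$ before its eigenvalues are computed. Dopico, Quintana and Van Dooren \cite{DQV} observed that the method of Lemonnier and Van Dooren \cite{LemVD} for regular pencils is a doubly stochastic scaling of the matrix $M$ with entries $|a_{ij}|^2+|b_{ij}|^2$. To treat every $m\times n$ pencil, they introduced the regularized problem
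\begin{equation}\label{eq:problem}
\inf_{\det D_\ell^2\det D_r^2=c}\ 2\left(\|D_\ell AD_r\|_F^2+\|D_\ell BD_r\|_F^2\right)+\alpha^2\left(\frac{\|D_\ell\|_F^4}{m^2}+\frac{\|D_r\|_F^4}{n^2}\right)
\end{equation}
over positive diagonal matrices, with $\alpha,c>0$. Their main result \cite[Theorem 5.2]{DQV} states that \eqref{eq:problem} has a unique and bounded solution, and that it can be computed by applying the Sinkhorn--Knopp algorithm to a symmetric matrix $K$ of order $m+n$. Their proof derives the optimality conditions, shows by a criterion on bipartite graphs that $K$ is fully indecomposable, and then invokes the Sinkhorn--Knopp theorem, which contains most of the difficulty.

Many arguments could take the place of that theorem; see the survey \cite{Idel}. The existence of symmetric scalings is classical \cite{BPS,Brualdi,MO}, and the shortest route to it that we know is the minimization argument of Marshall and Olkin \cite{MO}. Uniqueness is then usually deduced from convexity, and convergence needs a third argument. The entropy proof of Csisz\'ar \cite{Csiszar} uses a Pythagorean identity for the relative entropy, extracts a convergent subsequence and identifies its limit. The proof of Franklin and Lorenz \cite{FL} uses Birkhoff's contraction theorem and applies to positive matrices. Other proofs follow the $\ell_1$ error of the row and column sums \cite{Puk} or products of stochastic matrices \cite{BL}. The closest work to ours is that of He \cite{He}. He writes the iteration relative to its limit $S$, applies the arithmetic--harmonic mean inequality, and proves that a product of second moments contracts at a rate given by the spectral gap of $S$.

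In this paper we keep the classical existence argument, in its barrier function form \cite[Section 3.2]{Idel}, and replace the arguments for uniqueness and convergence by one identity. Relative to a symmetric doubly stochastic scaling $S$, the algorithm reads $z^{(k+1)}=\1/(Sz^{(k)})$. If $a_k$ is the sum of the entries of $z^{(k)}$, then
\[
a_{k-1}-a_{k+1}=\sum_{i,j}S_{ij}\,\frac{\bigl(z^{(k+1)}_iz^{(k)}_j-1\bigr)^2}{z^{(k)}_j}.
\]
The inequality $a_{k+1}\le a_{k-1}$ also follows from the mean inequality used in \cite{He}. The gain from the exact formula is that its terms measure the relative errors in the entries of the scaled matrix, so there is no subsequence to extract and no limit to identify. We have not found this formula in the literature. The resulting proof uses no result on matrix scaling and needs no total support, convexity, entropy or spectral estimate. Unlike \cite{BL,FL,He}, it does not give a geometric rate of convergence, which is not part of the theorem.

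The paper is organized as follows. Section \ref{sec:prelim} describes the algorithm and proves the identity. Section \ref{sec:regularized} proves \cite[Theorem 5.2]{DQV}. Section \ref{sec:common}, which is not needed for that proof, uses the same identity to obtain \cite[Theorem 3.10]{DQV} on prescribed row and column sums. Section \ref{sec:conclusion} contains some concluding remarks.

\section{Preliminaries: The Sinkhorn--Knopp-like algorithm and an identity for its iterates}\label{sec:prelim}

For vectors, the product $x\circ y$, the quotient $x/y$ and the root $\sqrt{x}$ are taken entrywise. We write $\supp(K)$ for the set of positions of the nonzero entries of $K$.

Let $K$ be a nonnegative $N\times N$ matrix with positive diagonal, and let $v$ be a positive vector. Starting from a positive left scaling vector $x^{(0)}$ and normalizing the column sums and the row sums to $v$ in turn, we obtain
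\begin{equation}\label{eq:SK}
x^{(k+1)}=\begin{cases} v/(K^Tx^{(k)}) & \text{for even } k,\\ v/(Kx^{(k)}) & \text{for odd } k.\end{cases}
\end{equation}
The even iterates are the left scaling vectors and the odd iterates are the right ones. The \emph{scaled matrices} are $\diag(x^{(2k)})\,K\diag(x^{(2k\pm1)})$. This is the iteration implemented in \cite[Appendix A]{DQV}, where $x^{(0)}$ is a multiple of $\1$. Normalizing the rows first amounts to replacing $K$ by $K^T$.

The following lemma is our only tool. For the main theorem we need it only with $v=\1$ and all the matrices $S_k$ equal.

\begin{lemma}\label{lem:identity}
Let $v$ be a positive vector and let $S_0,S_1,\ldots$ be nonnegative square matrices with $S_k\1=S_k^T\1=v$. Given a positive vector $z^{(0)}$, define $z^{(k+1)}:=v/(S_kz^{(k)})$ and $a_k:=v^Tz^{(k)}$. Then, for $k\ge1$,
\begin{equation}\label{eq:identity}
a_{k-1}-a_{k+1}=\sum_{i,j}(S_k)_{ij}\,\frac{\bigl(z^{(k+1)}_iz^{(k)}_j-1\bigr)^2}{z^{(k)}_j}.
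\end{equation}
Consequently, the sequences $(a_{2k})$ and $(a_{2k+1})$ converge, and $(S_k)_{ij}\bigl(z^{(k+1)}_iz^{(k)}_j-1\bigr)^2\to0$ for all $i,j$.
\end{lemma}

\begin{proof}
Expanding the square, the right-hand side of \eqref{eq:identity} becomes
\[
\sum_i\bigl(z^{(k+1)}_i\bigr)^2\bigl(S_kz^{(k)}\bigr)_i-2\sum_iv_iz^{(k+1)}_i+\sum_j\frac{v_j}{z^{(k)}_j}.
\]
By the recurrence, the first sum is $a_{k+1}$ and the last one is $\1^TS_{k-1}z^{(k-1)}=a_{k-1}$. This proves \eqref{eq:identity}. Hence $0<a_{k+1}\le a_{k-1}$, so $(a_{2k})$ and $(a_{2k+1})$ converge and every term of \eqref{eq:identity} tends to zero. So do the numerators, because $z^{(k)}_j\le\max\{a_0,a_1\}/v_j$.
\end{proof}

\section{The regularized scaling problem for pencils}\label{sec:regularized}

Given complex $m\times n$ matrices $A$ and $B$, let $M:=[\,|a_{ij}|^2+|b_{ij}|^2\,]$, $N:=m+n$, and
\begin{equation}\label{eq:K}
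K:=\begin{bmatrix}\frac{\alpha^2}{m^2}\1_m\1_m^T & M\\[3pt] M^T & \frac{\alpha^2}{n^2}\1_n\1_n^T\end{bmatrix}.
\end{equation}
Let $M_\alpha$ be the entrywise square root of $K$, so that $K$ is the matrix $M_\alpha^{\circ2}$ of \cite{DQV}. Since $K$ is symmetric, the iteration \eqref{eq:SK} with $v=\1$ takes the well-known form \cite{Knight}
\begin{equation}\label{eq:SKsym}
x^{(k+1)}=\1/(Kx^{(k)}).
\end{equation}
Taking the geometric mean of two consecutive iterates, as we do below, is also a known device for symmetric matrices; see, for instance, \cite{LCK}.

The next result is \cite[Theorem 5.2]{DQV}, with its assertion about the algorithm spelled out in part d).

\begin{theorem}\label{th:main}
Let $A$ and $B$ be complex $m\times n$ matrices, let $\alpha,c>0$, and write $D:=\diag(D_\ell,D_r)$. Then the following statements hold:
\begin{itemize}
\item[a)] Problem \eqref{eq:problem} is equivalent to minimizing $\1^TD^2KD^2\1$ subject to $\det D^2=c$.
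\item[b)] It is also equivalent to minimizing $\|DM_\alpha D\|_F^2$ subject to $\det D^2=c$.
\item[c)] There is exactly one positive vector $s$ such that $S:=\diag(s)K\diag(s)$ is doubly stochastic. The infimum in \eqref{eq:problem} is attained at exactly one positive diagonal matrix $\widetilde D=\diag(\widetilde D_\ell,\widetilde D_r)$, namely
\[
\widetilde D^2=t\diag(s),\qquad t:=\bigl(c/(s_1\cdots s_N)\bigr)^{1/N}.
\]
In particular, the solution is bounded and $\widetilde D^2K\widetilde D^2=t^2S$ is a scalar multiple of a doubly stochastic matrix.
\item[d)] For every positive $x^{(0)}$, the scaled matrices of the Sinkhorn--Knopp algorithm \eqref{eq:SKsym} converge to $S$, and $\sqrt{x^{(k)}\circ x^{(k+1)}}\to s$. If $M\ne0$, then moreover $x^{(2k)}\to\theta s$ and $x^{(2k+1)}\to s/\theta$ for some $\theta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $x:=D^2\1$. The three cost functions in \eqref{eq:problem}, a) and b) all equal $x^TKx$, and the constraint is $x_1\cdots x_N=c$. This proves a) and b).

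\emph{Existence.} For positive $x$, let
\[
F(x):=x^TKx-2\sum_i\log x_i\ \ge\ \sum_i\bigl(K_{ii}x_i^2-2\log x_i\bigr).
\]
Each term on the right is bounded below and tends to $+\infty$ as $x_i\to0$ or $x_i\to\infty$. Hence $F$ attains its minimum. Its gradient is $2(Kx-\1/x)$, so every minimizer satisfies $x=\1/(Kx)$, which says that $\diag(x)K\diag(x)$ is doubly stochastic. Fix one minimizer $s$ and let $S:=\diag(s)K\diag(s)$.

\emph{Convergence.} The vectors $z^{(k)}:=x^{(k)}/s$ satisfy $z^{(k+1)}=\1/(Sz^{(k)})$. By Lemma \ref{lem:identity},
\begin{equation}\label{eq:limit}
z^{(k+1)}_iz^{(k)}_j\to1\qquad\text{for all }(i,j)\in\supp(K).
\end{equation}
Multiplying by $S_{ij}$ shows that the scaled matrices converge to $S$. Taking $i=j$ gives $x^{(k)}\circ x^{(k+1)}\to s\circ s$.

\emph{Uniqueness.} If $y$ is positive and $y=\1/(Ky)$, then the iteration started at $y$ is constant, and the last limit gives $y=s$. In particular, $s$ is the only minimizer of $F$. On the set where $x_1\cdots x_N=s_1\cdots s_N$, the functions $F(x)$ and $x^TKx$ differ by a constant, so $s$ is the only minimizer of $x^TKx$ there. The map $x\mapsto tx$ carries this set onto the feasible set and multiplies the cost by $t^2$. This proves c).

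\emph{The two factors.} Dividing \eqref{eq:limit} by its case $j=i$ gives $z^{(k)}_j/z^{(k)}_i\to1$ whenever $K_{ij}>0$. This covers all pairs within a diagonal block of \eqref{eq:K} and, if $M\neq0$, at least one pair joining the two blocks. It then holds for all pairs, so $z^{(k)}/a_k\to\1/N$, where $a_k=\1^Tz^{(k)}$. Since $(a_{2k})$ and $(a_{2k+1})$ converge, $z^{(2k)}\to\theta\1$ and $z^{(2k+1)}\to\theta'\1$ for some $\theta,\theta'\ge0$. Finally, $\theta\theta'=1$ by \eqref{eq:limit}.
\end{proof}

\begin{remark}
The code in \cite[Appendix A]{DQV} stops when the updates $x^{(k+2)}/x^{(k)}$ are close to multiples of $\1$. These updates tend to $\1$, because $x^{(k)}\circ x^{(k+1)}\to s\circ s$, so any positive tolerance is eventually met. The code then multiplies the two scaling vectors by reciprocal scalars so that their largest entries agree. This leaves their geometric mean unchanged and, if $M\ne0$, makes both of them converge to $s$.
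\end{remark}

The proof in \cite{DQV} uses that $K$ is fully indecomposable, which holds only for $M\ne0$. Theorem \ref{th:main} includes the zero pencil, and the following example shows that the geometric mean is then needed.

\begin{example}
Let $M=0$ and $x^{(0)}=\tau\1$ with $\tau>0$. Then
\[
s=\frac1\alpha\begin{bmatrix}\sqrt m\,\1_m\\ \sqrt n\,\1_n\end{bmatrix},\qquad x^{(2k)}=\tau\1,\qquad x^{(2k+1)}=\frac1{\alpha^2\tau}\begin{bmatrix}m\1_m\\ n\1_n\end{bmatrix}.
\]
If $m\ne n$, neither scaling vector is a multiple of $s$, but their geometric mean is exactly $s$.
\end{example}

\section{Scalings with a prescribed common vector for the row and column sums}\label{sec:common}

We now let $K$ be a matrix that need not be symmetric and allow any positive vector $v$. Recall that $K$ is fully indecomposable if no permutations of its rows and columns make it block triangular with two square diagonal blocks. The following result contains \cite[Theorem 3.10]{DQV}, which was deduced there from results of Rothblum and Schneider \cite{RoSc} and Krupp \cite{Krupp}. Our existence step again uses the classical barrier function, now in logarithmic variables.

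\begin{theorem}\label{th:common}
Let $K$ be a nonnegative $N\times N$ matrix with positive diagonal and $\supp(K)=\supp(K^T)$, and let $v$ be a positive vector. Then the following statements hold:
\begin{itemize}
\item[a)] Exactly one matrix of the form $S=\diag(p)K\diag(q)$, with $p$ and $q$ positive, satisfies \eqref{eq:sums}. For every positive $x^{(0)}$, the scaled matrices of \eqref{eq:SK} converge to $S$, and $(x^{(2k)})$ and $(x^{(2k+1)})$ converge to positive vectors.
\item[b)] If $K$ is fully indecomposable, then $(p,q)$ is unique up to replacing it by $(\theta p,q/\theta)$ with $\theta>0$.
\item[c)] If $K=K^T$, then $S=DKD$ for exactly one positive diagonal matrix $D$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $E:=\supp(K)$, and let $L\subseteq\mathbb{R}^E$ be the linear subspace of all arrays $w_{ij}=\xi_i+\eta_j$, $(i,j)\in E$, with $\xi,\eta\in\mathbb{R}^N$. On $L$ consider
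\[
G(w):=\sum_i\bigl(K_{ii}e^{w_{ii}}-v_iw_{ii}\bigr)+\sum_{(i,j)\in E,\ i\ne j}K_{ij}e^{w_{ij}}.
\]
Every term is bounded below, so on a sublevel set of $G$ every term is also bounded above. On such a set, the $w_{ii}$ are therefore bounded and the $w_{ij}$ are bounded above. As $E$ is symmetric and $w_{ij}=w_{ii}+w_{jj}-w_{ji}$, the $w_{ij}$ are bounded below as well. Hence $G$ attains its minimum on $L$. At a minimizer the derivatives with respect to $\xi_i$ and $\eta_j$ vanish, which is \eqref{eq:sums} for $p_i=e^{\xi_i}$ and $q_j=e^{\eta_j}$.

Now let $S=\diag(p)K\diag(q)$ be any solution of \eqref{eq:sums}. Put $z^{(k)}:=x^{(k)}/p$ and $S_k:=S^T$ for even $k$, and $z^{(k)}:=x^{(k)}/q$ and $S_k:=S$ for odd $k$. Then \eqref{eq:SK} becomes $z^{(k+1)}=v/(S_kz^{(k)})$. Since $S$ and $S^T$ both have support $E$, Lemma \ref{lem:identity} gives \eqref{eq:limit}, so the scaled matrices converge to $S$. They do not depend on the choice of $S$, and hence $S$ is unique.

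Suppose that the graph on $\{1,\ldots,N\}$ with edge set $E$ is connected. As in the last step of the proof of Theorem \ref{th:main}, $z^{(k)}_j/z^{(k)}_i\to1$ along edges, and so for all pairs. Thus $z^{(k)}/a_k\to\1/(v^T\1)$, and the convergence of $(a_{2k})$ and $(a_{2k+1})$, together with \eqref{eq:limit}, gives
\begin{equation}\label{eq:factors}
x^{(2k)}\to\theta p\quad\text{and}\quad x^{(2k+1)}\to q/\theta\qquad\text{for some }\theta>0.
\end{equation}
If the graph is not connected, a simultaneous permutation of rows and columns makes $K$ a direct sum of blocks with connected graphs. The iteration acts on each block separately, and \eqref{eq:factors} applies to each of them. This proves a).

A fully indecomposable matrix is not such a direct sum, so \eqref{eq:factors} holds for every solution $(p,q)$. The limits do not depend on $(p,q)$, which proves b).

Finally, if $K=K^T$, then $S^T$ is also a scaling of $K$ that satisfies \eqref{eq:sums}, so $S=S^T$. Hence $S_{ij}^2=S_{ij}S_{ji}=K_{ij}^2(p_iq_i)(p_jq_j)$, and $D:=\diag(\sqrt{p\circ q})$ gives $S=DKD$. It is unique because necessarily $D_{ii}^2=S_{ii}/K_{ii}$.
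\end{proof}

Applied to the matrix \eqref{eq:K} with $v=[\,n\1_m^T,\ m\1_n^T\,]^T$, Theorem \ref{th:common} gives existence, uniqueness and convergence for the variant proposed for nonsquare pencils in \cite[Section 5.1]{DQV}.

\section{Concluding remarks}\label{sec:conclusion}

The existence and uniqueness of the regularized scaling of a pencil, and the convergence of the scaled matrices, rest on two properties of the matrix \eqref{eq:K}: it is symmetric and nonnegative, and its diagonal is positive. A barrier function gives one solution, and the identity \eqref{eq:identity} shows that every run of the algorithm recovers that solution, so there is no other. The block structure of \eqref{eq:K} and the condition $M\ne0$ enter only to show that each of the two scaling vectors tends to a multiple of the solution.

\end{document}
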